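\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\title{Pinsker bound under a measurement budget:\\ exact and adaptive optimal allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A budget of $n$ measurements is to be distributed over infinitely many normal means that belong to an ellipsoid. We find the optimal allocation in closed form, for every ellipsoid and every $n$. Under a necessary and sufficient condition on the variances, its risk is asymptotically minimax on every ellipsoid among all estimators and all sequential allocation strategies. We then solve the adaptive allocation problem posed by Belitser (2015), in the direct and mildly ill-posed models. Two stages of measurement suffice to attain the exact constant without knowing the ellipsoid. One stage does not: a one-stage procedure that adapts to all Sobolev ellipsoids needs a budget larger by the factor $\frac{\log 2}{4}\log n$, and this factor is asymptotically exact.

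\smallskip\noindent
\textit{MSC2020 subject classification:} primary 62C20, 62G05; secondary 62L05.
\end{abstract}

\section{Introduction}

Let $\theta=(\theta_i,\,i\in\mathbb{N})\in\ell_2$ be unknown, and let one measurement of $\theta_i$ have a normal error with known variance $\sigma_i^2>0$. Spending $n_i$ measurements on the $i$th coordinate produces independent observations
\begin{equation}
\label{model}
X_i\sim N(\theta_i,\sigma_i^2/n_i),\quad i\in\mathbb{N}.
\end{equation}
The observer chooses the real numbers $n_i\ge0$ subject to $\sum_i n_i\le n$, and wants to estimate $\theta$ with small maximal quadratic risk over an ellipsoid.

For given variances in \eqref{model}, the exact asymptotics of the minimax risk are due to Pinsker (1980). The question of how to choose the $n_i$ was raised by Belitser (2015), who took the minimax \emph{linear} risk as the criterion and solved the problem for hyperrectangles. For ellipsoids, his Theorem 1 leaves the optimum as an infinite-dimensional infimum involving an implicitly defined function. He also gave an explicit sub-optimal allocation, which beats the uniform one for most Sobolev ellipsoids but not for all. These allocations depend on the smoothness of $\theta$, and that paper ends by asking for an optimal allocation that does not. We know of no later progress on these questions.

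Our first aim is to replace the implicit theorem by an explicit and stronger one. We give a formula for the optimal allocation and its risk, and prove that asymptotically neither nonlinear estimation nor sequential allocation can improve on it. Our second and main aim is adaptation. We show that a pilot sample costing a vanishing fraction of the budget makes the optimal risk attainable without knowledge of the ellipsoid. If all measurements must be allocated in advance, even the optimal rate is lost, and we determine the loss with its exact constant. This differs from the classical model, in which sharp adaptation is free; see Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2002).

Several of our tools are standard. The best allocation for given weights is that of Neyman (1934). Lower bounds of Pinsker type were derived from the van Trees inequality by Belitser and Levit (1995); see also Gill and Levit (1995). The choice of monotone weights by unbiased risk estimation follows Kneip (1994) and Beran and D\"umbgen (1998), and an additional penalty for inverse problems was used by Cavalier and Golubev (2006). The pilot can be cheap because detecting a signal is easier than estimating it, as in Ingster (1993). Sequential designs were studied for other purposes by Efromovich (2008), for regression with an unknown scale function, and by Castro (2014), for sparse signals under a precision budget.

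Section \ref{sec_prelim} fixes the framework. Section \ref{sec_ell} treats a known ellipsoid. Sections \ref{sec_two} and \ref{sec_one} deal with adaptation in two stages and in one stage, and Section \ref{sec_disc} discusses the scope of the results.

\section{Preliminaries and statement of the problem}
\label{sec_prelim}

For real $n>0$, let $\mathcal{N}_n$ be the set of allocations $\bar n=(n_i,\,i\in\mathbb{N})$ with $n_i\ge0$ and $\sum_in_i\le n$. An \emph{ellipsoid} is a set
\[
\cE=\cE(a)=\Big\{\theta:\ \sum\nolimits_i\theta_i^2/a_i^2\le1\Big\},\qquad
\infty>a_1\ge a_2\ge\dots>0,\quad a_i\to0 .
\]
We put $0/0=0$ and $x/0=\infty$ for $x>0$. Limits refer to $n\to\infty$ unless stated otherwise. The sign $\sim$ between two quantities means that their ratio tends to one, and $\asymp$ that it stays bounded away from zero and infinity.

The linear estimator $(\lambda_iX_i,\,i\in\mathbb{N})$ has risk
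\[
R(\bar n,\lambda,\theta)=T(\lambda)+\sum\nolimits_i\frac{\sigma_i^2\lambda_i^2}{n_i},
\qquad T(\lambda)=\sum\nolimits_i(1-\lambda_i)^2\theta_i^2 .
\]
The minimax linear risk and its optimized value are
\[
R(\bar n,\Theta)=\inf_\lambda\sup_{\theta\in\Theta}R(\bar n,\lambda,\theta),
\qquad R_n(\Theta)=\inf_{\bar n\in\mathcal{N}_n}R(\bar n,\Theta).
\]
An allocation attaining $R_n(\Theta)$ is called \emph{optimal}. By the Cauchy--Schwarz inequality, every $\bar n\in\mathcal{N}_n$ satisfies
\begin{equation}
\label{neyman}
\sum\nolimits_i\frac{\sigma_i^2\lambda_i^2}{n_i}\ge\frac{S(\lambda)^2}{n},
\qquad S(\lambda)=\sum\nolimits_i\sigma_i|\lambda_i| .
\end{equation}
If $0<S(\lambda)<\infty$, equality holds exactly for the Neyman allocation $n_i=n\sigma_i|\lambda_i|/S(\lambda)$.

We compare $R_n$ with a more demanding benchmark. A \emph{procedure with budget $n$} works in stages $j=1,2,\dots$. At stage $j$ it selects numbers $n_{ij}\ge0$, $i\in\mathbb{N}$, as measurable functions of the earlier observations and of an independent random seed. It then observes
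\[
Z_{ij}=\sqrt{n_{ij}}\,\theta_i/\sigma_i+\xi_{ij},\quad i\in\mathbb{N},
\]
where the $\xi_{ij}$ are independent $N(0,1)$ variables. This is a rescaled copy of \eqref{model}. The totals $N_i=\sum_jn_{ij}$ must satisfy $\sum_iN_i\le n$ for every outcome. Finally, the procedure returns a measurable function $\hat\theta$ of the seed and the observations. We call the procedure \emph{one-stage} if the $n_{ij}$ depend on the seed only, so that all measurements can be made at once. Define
\[
r_n(\Theta)=\inf\,\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2,
\]
with the infimum over all procedures with budget $n$. Clearly $r_n(\Theta)\le R_n(\Theta)$.

The problem is to find the optimal allocation, to evaluate $R_n(\cE)$ and $r_n(\cE)$, and to attain $r_n(\cE)$ by a procedure that does not depend on $\cE$.

\section{Optimal allocation for ellipsoids}
\label{sec_ell}

Put $A_0=0$ and, for $k\in\mathbb{N}$,
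\[
A_k=\sum_{i\le k}\sigma_i,\qquad B_k=\sum_{i\le k}\frac{\sigma_i}{a_i},\qquad
t_k=\frac{A_kB_k}{n+B_k^2}.
\]
The inequality $t_k<a_k$ is equivalent to $B_k\sum_{i\le k}\sigma_i(a_k^{-1}-a_i^{-1})<n$. The left side vanishes at $k=1$, is nondecreasing in $k$ and tends to infinity. Hence we can define
\begin{equation}
\label{dt}
d=\max\{k:\ t_k<a_k\},\qquad t=\max\{t_d,a_{d+1}\},\qquad S_o=A_d-tB_d,
\end{equation}
and $d\to\infty$ as $n\to\infty$.

\begin{theorem}
\label{th1}
For every ellipsoid $\cE$ and every $n>0$, the optimal allocation is unique and is given by
\[
n_{o,i}=\frac{n\sigma_i(1-t/a_i)_+}{S_o},\quad i\in\mathbb{N}.
\]
Its risk is attained by the weights $\lambda_{o,i}=(1-t/a_i)_+$ and equals
\begin{equation}
\label{Rn}
R_n(\cE)=t^2+\frac{S_o^2}{n}
=\min_{s\ge0}\Big\{s^2+\frac1n\Big(\sum\nolimits_i\sigma_i(1-s/a_i)_+\Big)^2\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
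Write $\varphi(s)=\sum_i\sigma_i(1-s/a_i)_+$ and $f(s)=s^2+\varphi(s)^2/n$. Since $a_{d+1}\le t\le a_d$, we have $\varphi(t)=S_o$. If $t=t_d$, then $nt=S_oB_d$. Otherwise $t_d<t=a_{d+1}\le t_{d+1}$ and $S_o=A_{d+1}-tB_{d+1}$, which gives $S_oB_d<nt\le S_oB_{d+1}$. In both cases $S_o>0$ and
\begin{equation}
\label{stat}
nt=S_o\sum\nolimits_i\frac{w_i\sigma_i}{a_i},\qquad
S_o=\sum\nolimits_iw_i\sigma_i\Big(1-\frac t{a_i}\Big),
\end{equation}
where $w_i=1$ for $i\le d$, $w_i=0$ for $i>d+1$, and $w_{d+1}\in[0,1]$ is positive only if $a_{d+1}=t$. Consequently, for all $s\ge0$,
\[
\varphi(s)\ge\sum\nolimits_iw_i\sigma_i(1-s/a_i)=S_o-(s-t)nt/S_o .
\]
Together with $\varphi^2\ge S_o^2+2S_o(\varphi-S_o)$, this yields $f(s)\ge f(t)+(s-t)^2$. So $t$ is the unique minimizer of $f$.

For any $\lambda$, the supremum of $T(\lambda)$ over $\cE$ is $s^2$ with $s=\sup_ia_i|1-\lambda_i|$, and then $|\lambda_i|\ge(1-s/a_i)_+$. The weights $(1-s/a_i)_+$ themselves have maximal squared bias at most $s^2$. Therefore
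\[
R(\bar n,\cE)=\min_{0\le s\le a_1}\Big\{s^2+\sum\nolimits_i\frac{\sigma_i^2(1-s/a_i)_+^2}{n_i}\Big\},
\]
the minimum being attained by lower semicontinuity. By \eqref{neyman}, the expression in braces is at least $f(s)\ge f(t)$. It equals $f(t)$ exactly when $s=t$ and $\bar n=\bar n_o$.
\end{proof}

The next lemma is the source of all our lower bounds for general procedures. What matters later is that the bound is linear in the expected allocation.

\begin{lemma}
\label{lem1}
Let $(z_i)$ be a nonzero, nonnegative sequence with finite support. Put $c=\sum_iz_i/a_i$ and $q=(c^{-1}\max_iz_i/a_i)^{1/2}$. There is a prior $\pi$ on $\cE(a)$ such that every procedure with finite budget satisfies
\[
\sup_{\theta\in\cE(a)}\E_\theta\|\hat\theta-\theta\|^2\ge
2\sum\nolimits_iz_i-\sum\nolimits_i\frac{z_i^2}{\sigma_i^2}\,\E_\pi N_i-(1+2q)^4c^2,
\]
where $\E_\pi$ is the expectation over $\theta\sim\pi$ and the data.
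\end{lemma}

\begin{proof}
Let $\mathcal J$ be the support of $z$. The prior will put $\theta_i=0$ outside $\mathcal J$, and all sums over $i$ in this proof run over $\mathcal J$.

\emph{The prior.} Put $c_i=z_i/a_i$ and $p_i=c_i/c$. Let $u\in\mathbb{R}^{\mathcal J}$ have independent $N(0,p_i)$ coordinates, and denote its density by $\psi_0^2$. The variable $\|u\|^2$ has mean $1$ and variance at most $2q^2$. Hence $\Prob(\|u\|>1+q)\le1/2$ by Chebyshev's inequality. Define
\[
\chi(u)=\min\{1,(1+2q-\|u\|)_+/q\},\qquad \psi=\chi\psi_0/(\E\chi^2)^{1/2}.
\]
Since $\E\chi^2\ge1/2$ and $\max_ic_i=q^2c$,
\[
\E\sum\nolimits_ic_i^2(\partial_i\chi)^2\le q^2c^2\,\Prob(\|u\|>1+q)\le q^2c^2\,\E\chi^2 .
\]
Given the other coordinates, $\chi^2$ is a nonincreasing function of $u_i^2$, so $\E(\chi^2u_i^2)\le p_i\E\chi^2$. Now $2\partial_i(\chi\psi_0)=(2\partial_i\chi-\chi u_i/p_i)\psi_0$ and $\sum_ic_i^2/p_i=c^2$. Minkowski's inequality gives
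\[
\Big(4\sum\nolimits_ic_i^2\int(\partial_i\psi)^2\Big)^{1/2}\le2qc+c .
\]
Let $\eta$ have density $\psi^2$, and let $\pi$ be the density of $\theta_i=a_i\eta_i/(1+2q)$, $i\in\mathcal J$. It is Lipschitz and supported in $\cE(a)$. Its Fisher informations $I_i=\int(\partial_i\pi)^2/\pi$ satisfy
\begin{equation}
\label{fisher}
\sum\nolimits_iz_i^2I_i\le(1+2q)^4c^2 .
\end{equation}

\emph{The van Trees argument.} The likelihood ratio of $\Prob_\theta$ to $\Prob_0$ is
\[
L_\theta=\exp\sum\nolimits_i\Big(\frac{\theta_i}{\sigma_i}\sum\nolimits_j\sqrt{n_{ij}}\,Z_{ij}-\frac{\theta_i^2N_i}{2\sigma_i^2}\Big).
\]
This also holds for infinitely many stages: the $N_i$ are bounded, so the finite-stage ratios form a martingale bounded in $L_2(\Prob_0)$. Under $\Prob_\theta$, the score $\partial_i\log L_\theta=\sigma_i^{-1}\sum_j\sqrt{n_{ij}}\,\xi_{ij}$ is a sum of martingale differences, with mean zero and variance $\E_\theta N_i/\sigma_i^2$. Thus $\Gamma_i=\partial_i\log(\pi L_\theta)$ satisfies $\E_\pi\Gamma_i^2=I_i+\E_\pi N_i/\sigma_i^2$.

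We may assume that $|\hat\theta_i|\le a_i$. Integration by parts in $\theta_i$ then gives $\E_\pi[(\hat\theta_i-\theta_i)\Gamma_i]=1$. Expanding $\E_\pi(\hat\theta_i-\theta_i-z_i\Gamma_i)^2\ge0$, we obtain
\[
\E_\pi(\hat\theta_i-\theta_i)^2\ge2z_i-z_i^2\big(I_i+\E_\pi N_i/\sigma_i^2\big).
\]
It remains to sum over $i$ and use \eqref{fisher}.
\end{proof}

\begin{theorem}
\label{th2}
For every ellipsoid $\cE$ and every $n>0$, with $d$ given by \eqref{dt},
\begin{equation}
\label{pinsker}
(1-80\sqrt{\delta_n})\,R_n(\cE)\le r_n(\cE)\le R_n(\cE),\qquad
\delta_n=\frac{\max_{i\le d+1}\sigma_i}{A_d}.
\end{equation}
If $\sum_i\sigma_i=\infty$, then $r_n(\cE)\sim R_n(\cE)$ holds for every ellipsoid if and only if $\sigma_k/A_k\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Write $R_n=R_n(\cE)$ and apply Lemma \ref{lem1} with $z_i=w_i\sigma_iS_o/n$. By \eqref{stat}, $c=t$ and $\sum_iz_i=S_o^2/n+t^2=R_n$. The budget constraint gives $\sum_iz_i^2\sigma_i^{-2}\E_\pi N_i\le S_o^2/n$. As $q\le1$, we have $(1+2q)^4\le1+80q$. Hence $r_n(\cE)\ge R_n-80qt^2$. Since $a_i\ge t$ whenever $z_i>0$, we also have $q^2t^2\le\max_iz_i\le\delta_nR_n$. Together with $t^2\le R_n$, this proves \eqref{pinsker}. If $A_k\to\infty$ and $\sigma_k/A_k\to0$, then $\delta_n\to0$, which proves sufficiency.

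For necessity, let $k\to\infty$ along a subsequence on which $\sigma_k\asymp A_k$, and take $a_i=1/i!$. Then $B_{k-1}\le A_k/(ka_k)$, so $B_k\sim\sigma_k/a_k$. Choose $n=2A_kB_k/a_k-B_k^2$, and note that $n\ge B_k^2\to\infty$. For this budget $t_k=a_k/2$ lies in $(a_{k+1},a_k)$ and is a stationary point of the convex function $f$. So $t=a_k/2$, $d=k$ and $S_o/n=t/B_k$. It follows that
\[
R_n=A_kt/B_k\asymp a_k^2,\qquad \mathrm{Var}\,X_k=\sigma_k^2/n_{o,k}=\sigma_ka_k/B_k\sim a_k^2 .
\]
The optimal linear estimate of $\theta_k$ is $X_k/2$. Projecting it onto $[-a_k,a_k]$ lowers the risk at every $\theta\in\cE$ by at least
\[
\E_\theta(|X_k|/2-a_k)_+^2\ge a_k^2\,\Prob_0(|X_k|\ge4a_k)\asymp R_n .
\]
Hence $r_n(\cE)/R_n$ does not tend to one.
\end{proof}

\begin{example}
\label{ex1}
Let $\sigma_i=i^\beta$ with $\beta>-1/2$, and let $\cE_{\alpha,Q}$ be the Sobolev ellipsoid with $a_i^2=Qi^{-2\alpha}$, $\alpha,Q>0$. From now on
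\[
b=\beta+1,\qquad J_\alpha=\int_0^1y^{b-1}(1-y^\alpha)\,dy=\frac{\alpha}{b(\alpha+b)} .
\]
As $x\to\infty$, $\varphi(\sqrt Qx^{-\alpha})\sim J_\alpha x^b$. Theorems \ref{th1} and \ref{th2} therefore give $r_n(\cE_{\alpha,Q})\sim R_n(\cE_{\alpha,Q})\sim R_n^*(\alpha,Q)$, where
\begin{align}
R_n^*(\alpha,Q)&=\min_{x>0}\Big\{Qx^{-2\alpha}+\frac{J_\alpha^2x^{2b}}n\Big\}\notag\\
&=\frac{\alpha+b}{b}\,Q^{\frac b{\alpha+b}}
\Big(\frac{\alpha}{b(\alpha+b)^2\,n}\Big)^{\frac\alpha{\alpha+b}} .
\label{Rstar}
\end{align}
For $\alpha=Q=1$ and $\beta=0$, this is $n^{-1/2}$. The sub-optimal allocation of Belitser (2015), which uses the square roots of the weights, gives $\frac{\sqrt{10}}3n^{-1/2}$.

Let $Q=1$. According to Example 1 of that paper, a uniform allocation that spends $n$ in total on the effectively estimated coordinates has risk asymptotic to
\[
\frac{2\alpha+2\beta+1}{2\beta+1}
\Big(\frac{\alpha}{(\alpha+2\beta+1)(2\alpha+2\beta+1)\,n}\Big)^{\frac\alpha{\alpha+b}} .
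\]
For $\beta=0$, its ratio to \eqref{Rstar} is $\big(\frac{2\alpha+1}{\alpha+1}\big)^{1/(\alpha+1)}$. This is the largest factor by which any re-allocation, sequential or not, can improve the Pinsker bound. Some values are listed in Table \ref{tab1}.
\begin{table}[ht]
\centering
\begin{tabular}{|l|cccccc|}
\hline
$\alpha$ & 0.5 & 1 & 2 & 3 & 5 & 10\\
\hline
Belitser (2015), Table 1 & 1.15 & 1.16 & 1.13 & 1.11 & 1.08 & 1.04\\
optimal allocation & 1.21 & 1.22 & 1.19 & 1.15 & 1.11 & 1.06\\
\hline
\end{tabular}
\caption{Limiting gain over the uniform allocation for $\beta=0$.}
\label{tab1}
\end{table}
\end{example}

\section{Adaptive optimal allocation in two stages}
\label{sec_two}

In this section we assume that
\begin{equation}
\label{mild}
C_0^{-1}i^\beta\le\sigma_i\le C_0i^\beta,\quad i\in\mathbb{N},
\end{equation}
for some $C_0\ge1$ and $\beta>-1/2$. The letter $C$ denotes constants that depend only on $C_0$ and $\beta$. By Theorem \ref{th2}, $r_n(\cE)\sim R_n(\cE)$ for every ellipsoid.

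Fix $\eps\in(0,1/2]$. The \emph{pilot} spends $\eps ni^{-5/4}/5$ on coordinate $i$, and so costs at most $\eps n$. It yields independent observations
\[
Y_i\sim N(\theta_i,v_i),\qquad v_i=\frac{5\sigma_i^2i^{5/4}}{\eps n}\le\frac{Ci^{2b-3/4}}{\eps n}.
\]
Let $\Lambda$ be the set of nonincreasing sequences with values in $[0,1]$, and let $\Lambda_0$ consist of those with finite support. For $\lambda\in\Lambda_0$, put $h_i=1-(1-\lambda_i)^2$ and
\[
\pen(\lambda)=\frac1n\sum\nolimits_ih_i(A_i^2-A_{i-1}^2),\qquad
\hat T(\lambda)=\eps\,\pen(\lambda)-\sum\nolimits_ih_i(Y_i^2-v_i).
\]
Apart from the penalty, $\hat T(\lambda)$ is an unbiased estimate of $T(\lambda)-\|\theta\|^2$.

Given a nonrandom function $V:\Lambda_0\to[0,\infty]$, a \emph{selector for $V$} is a measurable function $\hat\lambda\in\Lambda_0$ of the pilot that almost surely minimizes $\hat T+V$ over $\Lambda_0$ to within $1/n$. The function $\hat T+V$ is almost surely bounded below, by \eqref{sandwich} below. For the two functions $V$ that we use, its infimum can be taken over sequences with rational entries. So a selector exists: take the first suitable sequence in a fixed enumeration.

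\begin{lemma}
\label{lem2}
If $\hat\lambda$ is a selector for $V$, then for all $\theta\in\ell_2$ and $\lambda\in\Lambda_0$,
\[
(1-\eps)\,\E_\theta\big[T(\hat\lambda)+V(\hat\lambda)\big]\le
(1+\eps)\big[T(\lambda)+V(\lambda)\big]+2\eps\,\pen(\lambda)+\frac{C\eps^{1-16b}}n .
\]
\end{lemma}

\begin{proof}
For $k\ge0$, let
\[
D_k=\sum_{i\le k}(Y_i^2-v_i-\theta_i^2),\qquad G_k=\sum_{i>k}\theta_i^2+\frac{A_k^2}n .
\]
Let $k_0$ minimize $G_k$, and put $\Delta=\sup_k(|D_k-D_{k_0}|-\eps G_k)_+$. We first show that
\begin{equation}
\label{Delta}
\E_\theta\Delta\le C\eps^{1-16b}/n .
\end{equation}

For $j\ge0$, let $x_j=2^j\eps^{-16b}$ and $\mathcal K_j=\{k:\ nG_k\le x_j\}$. Put $\Xi_j=n\max_{k\in\mathcal K_j}|D_k-D_{k_0}|$, with $\Xi_j=0$ if $\mathcal K_j$ is empty. A nonempty $\mathcal K_j$ contains $k_0$. Its smallest element $k_-$ satisfies $\sum_{i>k_-}\theta_i^2\le x_j/n$, and its largest element $k_+$ satisfies $k_+^{2b}\le Cx_j$. Since $x_j\ge1$, it follows that
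\begin{align*}
\mathrm{Var}(D_{k_+}-D_{k_-})&=\sum_{k_-<i\le k_+}(2v_i^2+4\theta_i^2v_i)\\
&\le\frac{Ck_+^{4b-1/2}}{(\eps n)^2}+\frac{Cx_jk_+^{2b-3/4}}{\eps n^2}
\le\frac{Cx_j^{2-1/(4b)}}{(\eps n)^2}.
\end{align*}
Take $p=16b$. We have $\Xi_j\le2n\max_{k_-\le k\le k_+}|D_k-D_{k_-}|$, and $D_k$ is a martingale. The $L_p$-norm of a quadratic polynomial in normal variables is bounded by its $L_2$-norm times a constant depending only on $p$ (Janson (1997), Theorem 5.10). Doob's inequality thus gives
\[
(\E_\theta\Xi_j^p)^{1/p}\le C\eps^{-1}x_j^{1-1/(8b)}=C\eps x_j2^{-j/(8b)} .
\]
For $j\ge1$ and $k\in\mathcal K_j\setminus\mathcal K_{j-1}$, we have $nG_k>x_j/2$. Therefore $n\Delta\le\Xi_0+\sum_{j\ge1}\Xi_j1\{\Xi_j>\eps x_j/2\}$, and
\[
n\E_\theta\Delta\le C\eps x_0+\sum_{j\ge1}\frac{\E_\theta\Xi_j^p}{(\eps x_j/2)^{p-1}}
\le C\eps\sum_{j\ge0}x_j4^{-j}\le C\eps x_0 .
\]
This is \eqref{Delta}.

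Now let $\lambda\in\Lambda_0$ and set $h_0=1$. The numbers $\omega_k=h_k-h_{k+1}$, $k\ge0$, are nonnegative and sum to one. Put $W=\|\theta\|^2+D_{k_0}$, which does not depend on $\lambda$. Summation by parts gives
\begin{gather*}
\sum\nolimits_k\omega_kG_k=T(\lambda)+\pen(\lambda),\\
\hat T(\lambda)+W=T(\lambda)+\eps\,\pen(\lambda)-\sum\nolimits_k\omega_k(D_k-D_{k_0}).
\end{gather*}
As $|D_k-D_{k_0}|\le\eps G_k+\Delta$, we obtain, simultaneously for all $\lambda\in\Lambda_0$,
\begin{equation}
\label{sandwich}
(1-\eps)T(\lambda)-\Delta\le\hat T(\lambda)+W\le(1+\eps)T(\lambda)+2\eps\,\pen(\lambda)+\Delta .
\end{equation}
Apply the left inequality to $\hat\lambda$ and the right one to $\lambda$. The definition of a selector and \eqref{Delta} complete the proof.
\end{proof}

The \emph{two-stage procedure} is the following.
\begin{enumerate}
\item Observe the pilot and compute a selector $\hat\lambda$ for $V(\lambda)=S(\lambda)^2/n$.
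\item Take new observations \eqref{model} with $n_i=(1-\eps)n\sigma_i\hat\lambda_i/S(\hat\lambda)$, and return $\hat\theta_i=\hat\lambda_iX_i$. If $\hat\lambda=0$, return $\hat\theta=0$.
\end{enumerate}
Its budget is at most $n$. It competes with an oracle who knows $\theta$ and chooses both the allocation and the weights.

\begin{theorem}
\label{th3}
Assume \eqref{mild}. For all $n>0$, $\eps\in(0,1/2]$ and $\theta\in\ell_2$, the two-stage procedure satisfies
\begin{equation}
\label{oracle}
\E_\theta\|\hat\theta-\theta\|^2\le(1+C\eps)\inf_{\bar n\in\mathcal{N}_n}\,\inf_{\lambda\in\Lambda}R(\bar n,\lambda,\theta)+\frac{C\eps^{1-16b}}n .
\end{equation}
In particular, its maximal risk is at most $(1+C\eps)R_n(\cE)$ on every ellipsoid with $nR_n(\cE)\ge\eps^{-16b}$. With $\eps=1/\log\log n$,
\[
\sup_{\theta\in\cE}\E_\theta\|\hat\theta-\theta\|^2\sim r_n(\cE)
\]
for every ellipsoid $\cE=\cE(a)$ such that $\log(1/a_i)$ grows at most polynomially in $i$. This includes all Sobolev and all analytic ellipsoids.
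\end{theorem}

\begin{proof}
Put $F(\lambda)=T(\lambda)+S(\lambda)^2/n$. Given the pilot, the risk is at most $F(\hat\lambda)/(1-\eps)$. Fix $l\in\mathbb{N}$, and let $\lambda$ minimize $F$ over the compact set of sequences in $\Lambda_0$ supported in $\{1,\dots,l\}$. We claim that $\pen(\lambda)\le4F(\lambda)$.

This is clear if $\lambda=0$. Otherwise, let $k$ be the last index with $\lambda_k>0$, and write $S=S(\lambda)$. Replacing $\lambda_i$ by $\lambda_i-s(1-\lambda_i)$ for $i\le k$ keeps the sequence in the same set for small $s>0$. The derivative of $F$ at $s=0$ must be nonnegative, that is,
\[
\sum_{i\le k}(1-\lambda_i)^2\theta_i^2\ge\frac{S(A_k-S)}n .
\]
Hence $F(\lambda)\ge SA_k/n$. On the other hand, $h_i\le2\lambda_i$ and $A_i^2-A_{i-1}^2\le2\sigma_iA_k$ for $i\le k$. So $\pen(\lambda)\le4SA_k/n$, and the claim follows.

Lemma \ref{lem2} now gives
\[
\E_\theta\|\hat\theta-\theta\|^2\le\frac{1+9\eps}{(1-\eps)^2}\,F(\lambda)+\frac{C\eps^{1-16b}}n .
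\]
Truncating a sequence of $\Lambda$ after $l$ terms increases $F$ by at most $\sum_{i>l}\theta_i^2$. Thus $F(\lambda)\to\inf_\Lambda F$ as $l\to\infty$, and \eqref{neyman} yields \eqref{oracle}. The second assertion follows because the weights $\lambda_o$ of Theorem \ref{th1} belong to $\Lambda$.

Finally, considering the cases $s\ge a_k/2$ and $s<a_k/2$ in \eqref{Rn} shows that
\begin{equation}
\label{crude}
nR_n(\cE)\ge\tfrac14\min\{na_k^2,A_k^2\}\quad\text{for all }k\in\mathbb{N}.
\end{equation}
If $\log(1/a_i)=O(i^\tau)$ with $\tau>0$, we can choose $k\asymp(\log n)^{1/\tau}$ such that $a_k\ge n^{-1/4}$. Then $nR_n(\cE)$ grows at least like a power of $\log n$, and eventually exceeds $(\log\log n)^{16b}$. Theorem \ref{th2} completes the proof.
\end{proof}

\begin{remark}
Faster decay of the semi-axes only requires $\eps$ to tend to zero more slowly. By \eqref{crude}, $nR_n(\cE_0)\to\infty$ for any given ellipsoid $\cE_0$. With $\eps=(nR_n(\cE_0))^{-1/(16b)}$, the maximal risk is at most $(1+o(1))R_n(\cE)$, uniformly over all ellipsoids $\cE\supseteq\cE_0$.
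\end{remark}

\begin{remark}
\label{rem_hyper}
Let $\mathcal H=\{\theta:\ |\theta_i|\le a_i,\ i\in\mathbb{N}\}$, with $\sum_ia_i^2<\infty$ and $\sigma_ia_i^{-2}$ nondecreasing. The optimal allocation in Theorem 2 of Belitser (2015) has the form $(\sigma_i/\mu-\sigma_i^2a_i^{-2})_+$ for some $\mu>0$. The corresponding weights $(1-\mu\sigma_ia_i^{-2})_+$ belong to $\Lambda$. By \eqref{oracle}, the same procedure with $\eps=1/\log\log n$ has maximal risk at most $(1+o(1))R_n(\mathcal H)$ on every Sobolev hyperrectangle when $\sigma_i=i^\beta$. This gives the adaptive version of that theorem as well.
\end{remark}

\section{Adaptive optimal allocation in one stage}
\label{sec_one}

We return to Example \ref{ex1}, so $\sigma_i=i^\beta$. For smoothness $\alpha$, the optimal allocation spends most of the budget on indices of order $n^{1/(2\alpha+2b)}$. Different values of $\alpha$ therefore compete for the budget of a one-stage procedure. The next theorem gives the exact trade-off between them.

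\begin{theorem}
\label{th4}
Let $\mathcal I\subseteq(0,\infty)$ be a nondegenerate interval, and let $\gamma:\mathcal I\to(0,\infty)$ be continuous. There exist one-stage procedures with budget $n$, not depending on $\alpha$ and $Q$, such that
\begin{equation}
\label{target}
\sup_{\theta\in\cE_{\alpha,Q}}\E_\theta\|\hat\theta-\theta\|^2\le(1+o(1))\,r_{\gamma(\alpha)n/\log n}(\cE_{\alpha,Q})
\end{equation}
for every $\alpha\in\mathcal I$ and every $Q>0$, if and only if
\begin{equation}
\label{frontier}
\int_{\mathcal I}\frac{b\,\gamma(\alpha)}{4(\alpha+b)(\alpha+2b)}\,d\alpha\le1 .
\end{equation}
Condition \eqref{frontier} remains necessary if $Q$ is fixed and known and the estimator, but not the allocation, may depend on $\alpha$.
\end{theorem}

\begin{proof}
Put $m=n/\log n$ and $u=u(\alpha)=1/(2\alpha+2b)\in(0,1)$. We regard functions of $\alpha$ also as functions of $u$. Let
\begin{gather*}
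H_\alpha=\int_0^1y^{2b-1}(1-y^\alpha)^2dy=\frac{\alpha^2}{2b(\alpha+b)(\alpha+2b)},\\
g=\frac{\gamma(\alpha)H_\alpha}{J_\alpha^2}=\frac{\gamma(\alpha)\,b(\alpha+b)}{2(\alpha+2b)} .
\end{gather*}
Since $|du/d\alpha|=\frac12(\alpha+b)^{-2}$, condition \eqref{frontier} reads $\int_{u(\mathcal I)}g\,du\le1$. By \eqref{Rstar}, the right side of \eqref{target} is asymptotic to $R^*_{\gamma(\alpha)m}(\alpha,Q)=T_n+V_n$, where
\[
T_n=Qx_n^{-2\alpha},\qquad V_n=\frac{H_\alpha x_n^{2b}}{gm}=\frac\alpha b\,T_n,\qquad
x_n=\Big(\frac{\alpha Qgm}{bH_\alpha}\Big)^{u}.
\]
Both parts of the proof use the weights $\lambda^*_i=(1-(i/x_n)^\alpha)_+$.

\emph{Necessity.} Fix $Q$. For a one-stage procedure, $\nu_i=\E N_i$ depends neither on $\theta$ nor on $\alpha$, and $\sum_i\nu_i\le n$. For fixed $\alpha$, apply Lemma \ref{lem1} with $z_i=i^{2b-1}\lambda_i^*/(gm)$. We have
\[
\int_0^1y^{2b-1}(1-y^\alpha)\,dy=\frac{\alpha+b}\alpha H_\alpha,\qquad
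\int_0^1y^{2b+\alpha-1}(1-y^\alpha)\,dy=\frac b\alpha H_\alpha .
\]
Comparing sums with these integrals gives $\sum_iz_i\sim V_n+T_n$, $c^2\sim T_n$ and $q^2=O(1/x_n)$. Define
\[
\kappa_\alpha(y)=\frac{y^{2b}(1-y^\alpha)_+^2}{H_\alpha},\qquad
M_n=\frac1m\sum\nolimits_i\nu_i\,\kappa_\alpha(i/x_n),
\]
so that $\int_0^\infty\kappa_\alpha(y)\,dy/y=1$ and $\sum_iz_i^2\nu_i/\sigma_i^2=V_nM_n/g$. Lemma \ref{lem1} becomes
\[
\sup_{\theta\in\cE_{\alpha,Q}}\E_\theta\|\hat\theta-\theta\|^2\ge T_n+2V_n-V_nM_n/g-o(V_n).
\]
Thus \eqref{target} forces $\liminf M_n\ge g$ at every $\alpha\in\mathcal I$. Let $K\subseteq u(\mathcal I)$ be a compact interval. By Fatou's lemma, applied along integer $n$, and since $n/m\sim\log m$,
\begin{equation}
\label{fatou}
\int_Kg\,du\le\liminf\int_KM_n\,du\le\limsup\ \sup_i\ (\log m)\int_K\kappa_\alpha(i/x_n)\,du .
\end{equation}

We show that the right side is at most one. Write $\log x_n=u\log m+\ell(u)$, where $\ell$ is continuous on $K$ and does not depend on $n$. Take any sequence of indices $i_n$ and put $u_n=\log i_n/\log m$. The substitution $u=u_n+s/\log m$ gives
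\[
(\log m)\int_K\kappa_\alpha(i_n/x_n)\,du=\int_{\mathbb{R}}1\{u\in K\}\,\kappa_{\alpha(u)}\big(e^{-s-\ell(u)}\big)\,ds .
\]
The integrand is bounded by a constant times the integrable function $e^{-2bs}1\{s\ge-\max_K|\ell|\}$. Every subsequence has a further subsequence along which $u_n\to u_*\in[0,\infty]$. If $u_*\notin K$, the integrand tends to zero. If $u_*\in K$, its upper limit is at most $\kappa_{\alpha(u_*)}(e^{-s-\ell(u_*)})$, which has integral one. By the reverse Fatou lemma, the right side of \eqref{fatou} is at most one. Letting $K$ increase to $u(\mathcal I)$ proves \eqref{frontier}.

\emph{Sufficiency.} Fix a compact interval $K\subseteq u(\mathcal I)$ and $\eps\in(0,1/4)$. By \eqref{frontier}, there is a positive continuous function $\tilde g$ on $[0,1]$ that equals $(1-3\eps)g$ on $K$ and satisfies $\int_0^1\tilde g\le1-2\eps$. Take
\begin{equation}
\label{harmonic}
n_i=\frac mi\,\tilde g\Big(\frac{\log i}{\log n}\Big)\ \text{ for }i\le n,\qquad n_i=0\ \text{ for }i>n .
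\end{equation}
Then $n^{-1}\sum_in_i\to\int_0^1\tilde g$. For large $n$, the budget therefore covers both the observations \eqref{model} with this allocation and an independent pilot as in Section \ref{sec_two}. Let $\hat\lambda$ be a selector for $V(\lambda)=\sum_i\sigma_i^2\lambda_i^2/n_i$, and put $\hat\theta_i=\hat\lambda_iX_i$. The pilot affects only the weights, so this is a one-stage procedure. Its risk is $\E_\theta[T(\hat\lambda)+V(\hat\lambda)]$.

Apply Lemma \ref{lem2} with $\lambda=\lambda^*$. The following estimates are uniform in $u\in K$ and $Q\in[\eps,1/\eps]$. We have $T(\lambda^*)\le T_n$ on $\cE_{\alpha,Q}$, and $\pen(\lambda^*)\le Cx_n^{2b}/n=o(V_n)$. Also $x_n\le n$ for large $n$, and
\[
V(\lambda^*)=\frac1m\sum_{i\le x_n}\frac{i^{2b-1}(\lambda^*_i)^2}{\tilde g(\log i/\log n)}\sim\frac{V_n}{1-3\eps}.
\]
Indeed, $\log i/\log n\to u$ uniformly for $x_n/\log n\le i\le x_n$, while the smaller indices contribute $O(V_n(\log n)^{-2b})$. Since $1/n=o(V_n)$, the maximal risk over $\cE_{\alpha,Q}$ is at most
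\[
\Big(\frac{1+\eps}{(1-\eps)(1-3\eps)}+o(1)\Big)(T_n+V_n).
\]
By the uniformity, we may let $\eps\downarrow0$ and $K\uparrow u(\mathcal I)$ sufficiently slowly with $n$. This gives \eqref{target} for all $\alpha\in\mathcal I$ and $Q>0$.
\end{proof}

\begin{example}
Suppose that all $\alpha\in\mathcal I=(\alpha_1,\alpha_2)$ are to be served equally well, so that $\gamma$ is constant. By \eqref{frontier}, the smallest possible value of $1/\gamma$ is
\[
\frac14\log\frac{(\alpha_2+b)(\alpha_1+2b)}{(\alpha_2+2b)(\alpha_1+b)} .
\]
For $\mathcal I=(0,\infty)$ it equals $\frac14\log2$, whatever the value of $\beta$. Hence a one-stage procedure needs asymptotically $\frac{\log2}4\log n$ times the budget of the two-stage procedure to reach the same risk on all Sobolev ellipsoids, and this much is enough. At equal budgets, the risk of the resulting procedure on $\cE_{\alpha,Q}$ is at most
\[
(1+o(1))\Big(\frac{\log2}4\,\log n\Big)^{\frac\alpha{\alpha+\beta+1}}r_n(\cE_{\alpha,Q}),
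\]
and no one-stage procedure achieves this for all $\alpha$ with a smaller constant in place of $\frac{\log2}4$.
\end{example}

\section{Discussion}
\label{sec_disc}

\paragraph{General linear measurements.}
Suppose that the observer may also measure $\sum_ix_i\theta_i/\sigma_i$ with standard normal noise at cost $\|x\|^2$, for any finitely supported $x$. Let $N_i$ be the sum of $x_i^2$ over all measurements. The score for $\theta_i$ still has mean zero and variance $\E_\theta N_i/\sigma_i^2$, so Lemma \ref{lem1} holds with the same proof. The lower bounds in Theorems \ref{th2} and \ref{th4} therefore remain valid, and mixing coordinates brings no first-order gain in those settings.

\paragraph{Severely ill-posed models.}
Theorem \ref{th1} and the bound \eqref{pinsker} allow arbitrary variances, but our adaptation results are proved only for polynomial ones. For exponentially growing $\sigma_i$, Theorem \ref{th2} shows that the linear benchmark is no longer sharp on every ellipsoid. We have not determined the cost of adaptation in that case.

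\paragraph{Hyperrectangles.}
Remark \ref{rem_hyper} attains the optimized linear risk adaptively. On hyperrectangles, linear estimators generally lose a constant factor; see Donoho et al.\ (1990). The exact asymptotics of $r_n(\mathcal H)$ are left open.

\end{document}
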